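\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\def\E{\mathsf{E}}
\def\P{\mathsf{Pr}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cL{\mathcal{L}}
\def\cB{\mathcal{B}}
\def\tp{^{\top}}
\def\ip#1{\langle #1\rangle}
\def\la{\lessapprox}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A sharp model selection threshold for Lasso in symmetric generalized linear models with fixed incoherent designs and generic small coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For generalized linear models with a fixed $N\times p$ design, the standard guarantees that Lasso selects the $s$ relevant variables require $s^2\ln p\lesssim N$. We reach $s$ linear in $N$, up to powers of $\ln(Np)$, when the parameter has random support, random signs and entries of size $O(s^{-1/2})$, and $s$ is at least polylogarithmic. The design is any matrix with bounded entries, nearly equal row norms, polylogarithmically small coherence and nearly minimal operator norm. The responses are bounded, the loss is analytic, and the model is symmetric under change of sign. The main result is an explicit expansion of the score in the supremum norm. For logistic regression with coefficients of equal size, it gives the exact threshold for sign recovery: Lasso succeeds above it and every procedure fails below it. For nonconvex losses it gives a strict local minimizer with the correct signs. Neither the symmetry nor the upper bound on the coefficients can be dropped, even for orthogonal designs.
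\end{abstract}

\section{Introduction}
Let $X$ be a nonrandom $N\times p$ matrix with rows $X_i\tp$, and let $\{P_t: t\in\R\}$ be a family of distributions on $\R$. Given $\theta\in\R^p$ with $s$ nonzero entries, the responses $Y_i\sim P_{X_i\tp\theta}$ are independent. For a loss $\gamma(t,y)$, Lasso minimizes
\begin{equation}\label{lasso}
\cL(v)+\lambda\|v\|_1,\qquad \cL(v)=\frac1N\sum_{i\le N}\gamma(X_i\tp v,Y_i).
\end{equation}
We ask when the result has the same signs as $\theta$.

For the linear model, Cand\`es and Plan \cite{CP} gave an answer that needs only checkable properties of $X$. Suppose the columns have length $\sqrt N$ and coherence at most $c/\ln p$, and the support and signs of $\theta$ are random. Then Lasso recovers the signs for $s$ up to order $Np/(\|X\|^2\ln p)$, provided the nonzero entries stand above the noise. Chi \cite{Chi} used a local stochastic Lipschitz condition to bound the $\ell_2$ error of Lasso for general smooth losses under a restricted eigenvalue condition. He pointed out that his method yields neither model selection nor counterparts of results such as \cite{CP}.

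The obstacle is the Taylor remainder of the score. The estimation error has squared length about $s\lambda^2$, while selection depends on each coordinate of the score to accuracy $\lambda\approx\sqrt{\ln p/N}$. A bound on the remainder in absolute value therefore needs $s^2\ln p\lesssim N$. Conditions of at least this strength appear in \cite{Bach,LST,Li}; see also \cite{Bunea}, which uses coherence of order $1/s$. These results apply to individual $\theta$, whereas ours, like \cite{CP}, apply to most $\theta$. Sample sizes linear in $s$ are known for nonlinear models with Gaussian designs \cite{NLC}, and first order expansions in the Euclidean norm are known for random designs \cite{BK}. Nearly deterministic designs with random column signs are treated in \cite{DSL} for the linear model.

We show that for generic $\theta$ the nonlinear part of the score can be computed to accuracy $o(\lambda)$, far beyond $s=\sqrt N$. The signal strength $\|\theta\|_2$ may be of order one, so the model need not be close to linear. The proof is a stochastic Lipschitz estimate in which the variables are the signs of $\theta$. Its main difficulty is that a change of one sign changes the law of every response, and a discrete response cannot be made to vary smoothly with its parameter. We replace the responses by complex variables that do vary smoothly and have exactly the same moments.

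Section 2 states the expansion. Section 3 derives the selection threshold, shows that it is optimal, and gives two counterexamples. Section 4 contains the proofs.

\subsection{Notation}
Put $L=\ln(Np)$. The columns of $X$ are $V_1,\ldots,V_p$. Products and functions of vectors are taken coordinatewise. For $x,x'\in\C^N$, let $\ip{x,x'}=N^{-1}\sum x_ix_i'$ and $\|x\|_N=N^{-1/2}\|x\|_2$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Primes on $\gamma$ are derivatives in $t$. The variable $G$ is standard normal.

\subsection{Notes}
Our conditions involve $L^K$ for an absolute constant $K$ that we do not compute, where \cite{CP} needs one logarithm. The model has no intercept. For nonconvex losses we do not prove that the local minimizer is global.

Solving the problem on the true support and then checking the other coordinates is the witness method of \cite{W,CP}. Inequality \eqref{S2} below is of the type proved in \cite{RV}. The function used in Lemma \ref{l:sur} is the one in the Markov--Krein correspondence \cite{Kerov}, and exchanging variables one at a time is Lindeberg's device. An upper bound on $\|\theta\|_\infty$ also arises in one-bit sensing with non-Gaussian random designs \cite{ALPV}.

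\section{Expansion of the score}
Fix a constant $F\ge1$. Let $m_k(t)=\int y^k\,P_t(dy)$.

\begin{assumption}[Regularity]\label{a:reg}
The loss is $\gamma(t,y)=b(t)-y\,c(t)$, where $b'$ and $c'$ extend to holomorphic functions bounded by $F$ on $\{|\mathrm{Im}\,z|<1/F\}$. For all $k\ge1$, $m_k\in C^6$ and $|m_k^{(l)}|\le F^k$ for $0\le l\le6$. For $Y\sim P_t$,
\[
\E\gamma'(t,Y)=0,\qquad w(t):=\E\gamma''(t,Y)\ge F^{-1}e^{-F|t|}.
\]
\end{assumption}

\begin{assumption}[Symmetry]\label{a:sym}
The function $b$ is even, $c$ is odd, and $Y\sim P_t$ implies $-Y\sim P_{-t}$.
\end{assumption}

The moment bound implies $|Y|\le F$. Logistic regression satisfies both assumptions, with $Y=\pm1$, $b=\ln\cosh$ and $c(t)=t$. So does the nonconvex least squares fit $b=\frac12\tanh^2$, $c=\tanh$, either for the same binary responses or for $Y=\tanh t+\text{noise}$ with bounded symmetric noise.

\begin{assumption}[Design]\label{a:des}
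$|X_{ij}|\le F$ and $\|V_j\|_N=1$ for all $i,j$.
\end{assumption}

\begin{assumption}[Generic parameter]\label{a:gen}
The numbers $a_1,\ldots,a_s\in(0,F/\sqrt s]$ are fixed. The tuple $J=(J_1,\ldots,J_s)$ is sampled uniformly without replacement from $\{1,\ldots,p\}$, and $\sigma$ is uniform on $\{\pm1\}^s$ and independent of $J$. Then $\theta_{J_k}=\sigma_ka_k$, and $\theta$ vanishes outside $S=\{J_1,\ldots,J_s\}$.
\end{assumption}

The quantities that must be small are collected in
\begin{gather*}
\delta_0=\max\Big\{\max_{j\ne j'}|\ip{V_j,V_{j'}}|,\ \max_i\Big|\frac{\|X_i\|^2}{p}-1\Big|,\ \Big(\frac{s\|X\|^2}{Np}\Big)^{1/2},\ s^{-1/2}\Big\},\\
\delta=\max\{\delta_0,\lambda\sqrt s\}.
\end{gather*}
The first and third terms in $\delta_0$ are those of \cite{CP}. The second vanishes for designs with entries $\pm1$.

The norms $\tau=\|\theta\|_2\le F$ and $\|\theta\|_1$ are nonrandom. Define
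\begin{gather*}
w_0=\E w(\tau G),\qquad w_1=\E[G^2w(\tau G)],\qquad w_2=\E w''(\tau G),\\
\kappa=-\lambda\|\theta\|_1w_2/w_1 .
\end{gather*}
Both $w_0$ and $w_1=w_0+\tau^2w_2$ are bounded below in terms of $F$, and $\kappa=O(\lambda\sqrt s)$. Finally, let $Z=\nabla\cL(\theta)$.

\begin{theorem}\label{t:main}
There are an absolute constant $K$ and a constant $C=C(F)$ with the following property. Let Assumptions \ref{a:reg}--\ref{a:gen} hold, with $Np\ge C$, $\lambda\ge N^{-1/2}$ and $\delta\le L^{-K}$. With probability at least $1-e^{-L^2/C}$, there is $\check\theta\in\R^p$ supported in $S$ such that
\begin{equation}\label{stat}
\partial_j\cL(\check\theta)=-\lambda\sgn\theta_j,\qquad j\in S,
\end{equation}
the $S\times S$ block of $\nabla^2\cL(\check\theta)$ is positive definite, and
\begin{equation}\label{exp}
\big\|\nabla\cL(\check\theta)-Z-w_0(\check\theta-\theta)-\kappa\theta\big\|_\infty\le\lambda\delta^{1/5}.
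\end{equation}
\end{theorem}

Thus the coordinates decouple. Outside $S$, fitting the model changes the score by only $o(\lambda)$. On $S$,
\begin{equation}\label{onS}
w_0\check\theta_j=(w_0-\kappa)\theta_j-Z_j-\lambda\sgn\theta_j+O(\lambda\delta^{1/5}).
\end{equation}

\section{An application to model selection}
In this section we consider sequences of problems with $F$ fixed and $Np\to\infty$. Let $q(t)$ be the variance of $\gamma'(t,Y)$ under $P_t$, and let $q_0=\E q(\tau G)$.

\begin{theorem}\label{t:sel}
Let Assumptions \ref{a:reg}--\ref{a:gen} hold, with $\delta\le L^{-K}$ and $q_0$ bounded away from $0$. Suppose that for a fixed $\eta>0$,
\[
\lambda\ge(1+\eta)\sqrt{\frac{2q_0\ln p}{N}},\qquad
w_0\min_ka_k\ge(1+\eta)\Big(\lambda+\sqrt{\frac{2q_0\ln s}{N}}\Big).
\]
With probability tending to $1$, $\check\theta$ is a strict local minimizer of \eqref{lasso} and $\sgn\check\theta=\sgn\theta$. If $\gamma$ is convex in $t$, then $\check\theta$ is the unique global minimizer.
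\end{theorem}

For likelihood estimation with canonical link, no method can improve these constants.

\begin{theorem}\label{t:opt}
Let Assumptions \ref{a:reg}--\ref{a:gen} hold, with $c(t)=t$, $dP_t/dP_0=e^{ty-b(t)}$, $a_1=\cdots=a_s=a$ and $\delta_0\le L^{-K-1}$. Suppose
\[
\frac{a\sqrt{Nw_0}}{\sqrt{2\ln p}+\sqrt{2\ln s}}\to\rho\in(0,\infty).
\]
\begin{itemize}
\item[1)] If $\rho>1$, then Lasso with $\lambda=(1+\eta)\sqrt{2w_0\ln p/N}$, where $0<\eta<\sqrt\rho-1$ is fixed, recovers $\sgn\theta$ with probability tending to $1$.
\item[2)] If $\rho<1$, then every estimator of $\sgn\theta$, even one that knows $s$ and $a$, is correct with probability tending to $0$.
\end{itemize}
\end{theorem}

This is the threshold of the Gaussian sequence model with noise variance $1/(Nw_0)$; compare \cite{BNST}.

\begin{example}\rm
Let $N=4^m$ and index the rows by $(x,x')\in\mathbb F_2^m\times\mathbb F_2^m$. Let $\mathsf H$ be the Walsh--Hadamard matrix, $D=\diag((-1)^{x\cdot x'})$, and $X=[\mathsf H,\,D\mathsf H]$. The coherence is $N^{-1/2}$ and $\|X\|^2=p=2N$. Hence Theorem \ref{t:opt} applies to logistic regression whenever
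\[
L^{2K+2}\le s\le N/L^{2K+2}.
\]
The indicator of $\{x'=0\}$ is a combination of $\sqrt N$ columns of $\mathsf H$, and also of $\sqrt N$ columns of $D\mathsf H$. So $X$ has a null vector with $2\sqrt N$ nonzero entries, and the restricted eigenvalue used in \cite{Chi} is zero for all $s\ge\sqrt N$. \qed
\end{example}

The theorem of \cite{CP} needs no upper bound on the coefficients. The next result shows that this feature does not carry over, and that symmetry is needed as well.

\begin{prop}\label{p:neg}
Let $X$ be the $N\times N$ Walsh--Hadamard matrix, $s=\lfloor N^{3/4}\rfloor$, and $N^{-1/2}\le\lambda\le LN^{-1/2}$. Let the support and signs be random as in Assumption \ref{a:gen}. In each of the following cases, with probability tending to $1$ no minimizer of \eqref{lasso} has the signs of $\theta$.
\begin{itemize}
\item[1)] Assumption \ref{a:reg} holds with $c(t)=t$, the function $w$ is not even, and all $a_k=\tau/\sqrt s$ for a suitable $\tau\in(0,1]$ depending on $w$.
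\item[2)] The model is logistic, $a_1=a_2=a_3=1$, and $a_k=N^{-2/5}$ for $k>3$.
\end{itemize}
\end{prop}

In both cases $\min_ka_k/\lambda$ grows like a power of $N$. For a natural exponential family, $w=b''$ is even exactly when $P_0$ is symmetric about its mean. So within these families, part 1) rules out every model that cannot be centered to satisfy Assumption \ref{a:sym}.

\section{Proofs}
Constants $C$ depend only on $F$, and $Np$ is large. We write $x\lesssim y$ for $x\le Cy$. We write $x\la y$, or $x=O^*(y)$, for $|x|\le CL^ky$ with an absolute exponent $k$. The constant $K$ is chosen last, so each of the finitely many quantities $O^*(\delta^c)$, $c>0$, that occur is small.

An event is \emph{negligible} if its probability is at most $Ce^{-L^2/C}$. Its complement holds \emph{with overwhelming probability} (w.o.p.). Polynomially many negligible events have a negligible union. By Markov's inequality, a negligible event is conditionally negligible outside a negligible set of conditions.

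Put $\ve=\lambda\sqrt s$. Since $\|X\|^2\ge\max(N,p)$,
\[
s/p\le\delta^2,\qquad \sqrt{s/N}\le\ve\le\delta .
\]
Let $g_k=V_{J_k}$, $A=[g_1,\ldots,g_s]$, $A^*=A\tp/N$ and $H[x]=A^*\diag(x)A$. Let $e_j\in\R^s$ have entries $\mathbf 1\{J_k=j\}$, so $e_j=0$ for $j\notin S$. Write $\vt_k=\sigma_ka_k$ and $t=A\vt=X\theta$. Finally, put
\[
\alpha_k=(a_k,s^{-1/2})\tp,\qquad T_i=\sum_k\sigma_kA_{ik}\alpha_k,\qquad \Sigma=\sum_k\alpha_k\alpha_k\tp,
\]
and let $\mathbf G\sim N(0,\Sigma)$. The first coordinate of $T_i$ is $t_i$.

\subsection{Proof for Section 2}
We use four lemmas, which are proved in Section \ref{s:lem}.

\begin{lemma}\label{l:conc}
Let $f$ be a function of at most $2N$ independent variables. Let $f^n$ be its value when variable $n$ is replaced by an independent copy. If $|f|\le B(Np)^C$ always and $\sum_n|f-f^n|^2\le B^2$ w.o.p., then $|f-\E f|\lesssim LB$ w.o.p.
\end{lemma}

\begin{lemma}\label{l:supp}
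W.o.p., the tuple $J$ satisfies
\begin{gather}
\|A^*A-I\|\la\delta,\qquad\max_j\|A^*V_j-e_j\|\la\delta,\label{S1}\\
\|H[x]\|\la\ip{x,1}+\delta^2\quad\text{for all }x\in[0,1]^N,\label{S2}\\
\max_i\Big\|\sum_kA_{ik}^2\alpha_k\alpha_k\tp-\Sigma\Big\|\la\delta.\label{S3}
\end{gather}
\end{lemma}

\begin{lemma}\label{l:gen}
Let $z\in\R^N$ and $\varphi\in C^4(\R^2)$ be nonrandom. Suppose $\|z\|_\infty\lesssim1$ and the derivatives of $\varphi$ of orders $0,\ldots,4$ are $O^*(1)$. Then w.o.p.
\begin{gather}
|\ip{z,\varphi(T)}-\ip{z,1}\,\E\varphi(\mathbf G)|\la\delta,\label{G1}\\
\Big\|A^*(z\varphi(T))-\E\varphi(\mathbf G)\,A^*z-\big(\sigma_k\ip{g_k^2,z}\,\alpha_k\tp\E\nabla\varphi(\mathbf G)\big)_{k\le s}\Big\|\la\delta^{1/2}.\label{G2}
\end{gather}
The same holds for such a $\varphi$ multiplied by a linear form with bounded coefficients.
\end{lemma}

\begin{lemma}\label{l:sur}
Let $\omega$ be uniform on the circle $|\omega|=10F$ in $\C$. There is a function $y(t,\omega)$ with $|y|\le13F$ and $|\partial_t^ly|\lesssim1$ for $l\le3$, such that $y(-t,-\omega)=-y(t,\omega)$ and
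\[
\E f(y(t,\omega))=\int f\,dP_t
\]
for every $f$ holomorphic on $\{|z|<14F\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: estimates that do not involve the responses.} Put
\[
H=H[w(t)],\qquad M_j=H[V_jw'(t)],\qquad \bar\Delta=-(\lambda\sigma+\kappa\vt)/w_0 .
\]
We claim that w.o.p., for all $j\le p$ and $k\le s$,
\begin{gather}
H\succeq(2FL)^{-1}I,\qquad \|H\bar\Delta+\lambda\sigma\|\la\ve\delta^{1/2},\label{E1}\\
\|A^*(V_jw(t))-w_0e_j\|\la\delta^{1/2},\qquad\|M_j\bar\Delta-\kappa e_j\|\la\ve\delta^{1/2},\label{E2}\\
\|M_j\|_{\rm F}^2\la\delta s,\qquad|\ip{V_jg_k^2w''(t),A\bar\Delta}|\la\ve\delta.\label{E3}
\end{gather}

Let $I_0=\{i:|t_i|>F^{-1}\ln L\}$. Apply \eqref{G1} to a smooth majorant of the indicator that defines $I_0$. This gives $|I_0|/N\le Ce^{-(\ln L)^2/C}+O^*(\delta)$. Outside $I_0$ we have $w(t_i)\ge1/(FL)$. Hence $H\succeq(FL)^{-1}(A^*A-H[\mathbf 1_{I_0}])$, and the first bound in \eqref{E1} follows from \eqref{S1} and \eqref{S2}.

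Let $\ell(x_1,x_2)=-(x_2+\kappa x_1/\ve)/w_0$. Then $A\bar\Delta=\ve\ell(T)$ and $\bar\Delta_k=\ve\sigma_k\ell(\alpha_k)$. Since $\vt\tp\bar\Delta=-\lambda\|\theta\|_1/w_1$, Gaussian integration by parts gives
\[
\ve\,\E[w'(\mathbf G_1)\ell(\mathbf G)]=w_2\,\vt\tp\bar\Delta=\kappa .
\]
Apply \eqref{G2} with $z=1$ and the odd function $\varphi(x)=w(x_1)\ell(x)$. Here $\E\varphi(\mathbf G)=0$ and
\[
\ve\sigma_k\alpha_k\tp\E\nabla\varphi(\mathbf G)=w_0\bar\Delta_k+\kappa\vt_k=-\lambda\sigma_k .
\]
This proves the rest of \eqref{E1}. For \eqref{E2}, use \eqref{S1} and \eqref{G2} with $z=V_j$ and the even functions $w(x_1)$ and $w'(x_1)\ell(x)$, whose gradients have mean zero.

Next use \eqref{G2} with the odd function $w'(x_1)$ and all $z=V_jV_{j'}$. Column $l$ of $M_j$ is then within $O^*(\delta^{1/2})$ of $(w_2\vt_k\ip{g_k^2V_j,g_l})_k$. The matrix formed by these vectors has squared Frobenius norm
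\[
w_2^2\sum_k\vt_k^2\|A^*(g_k^2V_j)\|^2\lesssim1\le\delta s .
\]
The last bound in \eqref{E3} is \eqref{G1} for the odd function $w''(x_1)\ell(x)$ and all $z=V_jV_{j'}^2$.

\medskip\noindent\emph{Step 2: hybrid responses and a local solution.}
Take independent copies $\omega_1,\ldots,\omega_N$ of $\omega$. In \emph{hybrid} $h\in\{0,\ldots,N\}$, set $y_i=Y_i$ for $i\le h$ and $y_i=y(t_i,\omega_i)$ for $i>h$. Given $(J,\sigma)$, the $y_i$ are independent with means $m_1(t_i)$. Since $\gamma$ is affine in $y$, the vectors $\gamma'(t,y)$ and $\gamma''(t,y)-w(t)$ are centered. Write $Z_S=A^*\gamma'(t,y)$.

Suppose that, given $(J,\sigma)$, a vector $\nu$ has independent, centered, bounded complex entries, and $M$ is a fixed matrix with at most $s$ rows. Then w.o.p.
\begin{equation}\label{noise}
\|H[\nu]\|\la\ve,\qquad\|MA^*\nu\|\la\|M\|_{\rm F}/\sqrt N .
\end{equation}
The first bound is the matrix Bernstein inequality \cite{T12}, because the summands and the variance both have norm $O(s/N)$. The second is Hoeffding's inequality in each coordinate.

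Call $(\sigma,y)$ \emph{regular} if
\[
\|H^{-1}\|\lesssim L,\qquad\|Z_S\|\la\ve,\qquad\|H[\gamma''(t,y)]-H\|\la\ve .
\]
This holds w.o.p.\ in every hybrid. It persists, with larger constants, if one $y_i$ is changed to any number of modulus less than $14F$.

Let $r=\ve\delta^{-1/2}\le\delta^{1/2}$. Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $u\in\C$ define
\[
Q(t,u,y)=\chi(|u|/r)\,[\gamma'(t+u,y)-\gamma'(t,y)].
\]
Its real derivatives in $u$ satisfy
\begin{equation}\label{Q}
D_uQ=\gamma''(t,y)+O(\min(|u|/r,1)),\qquad|D_u^2Q|\lesssim1/r .
\end{equation}
On the ball $\cB=\{\Delta\in\C^s:\|\Delta\|\le\ve\delta^{-1/4}\}$ put
\[
\Psi(\Delta)=Z_S+A^*Q(t,A\Delta,y)+\lambda\sigma .
\]
For $\Delta_1,\Delta_2\in\cB$, the vector $x=\min\{(|A\Delta_1|+|A\Delta_2|)/r,1\}$ satisfies $\ip{x,1}\lesssim\delta^{1/4}$. At a regular pair, \eqref{Q}, the Cauchy--Schwarz inequality and \eqref{S2} give
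\[
\|\Psi(\Delta_1)-\Psi(\Delta_2)-H(\Delta_1-\Delta_2)\|\la(\ve+\|H[x]\|)\|\Delta_1-\Delta_2\|\la\delta^{1/4}\|\Delta_1-\Delta_2\|.
\]
Also $\|H^{-1}\Psi(0)\|\la\ve$. So $\mathrm{id}-H^{-1}\Psi$ is a contraction of $\cB$ into itself, and $\Psi$ has a unique zero $\Delta\in\cB$. Moreover,
\begin{equation}\label{stab}
\|\Delta\|\la\ve,\qquad\|D\Psi(\Delta)^{-1}\|\la1,\qquad\|\Delta_1-\Delta\|\la\|\Psi(\Delta_1)\|\quad(\Delta_1\in\cB).
\end{equation}
Together with \eqref{E1}, the same estimate gives
\begin{equation}\label{first}
\|\Delta-\bar\Delta+H^{-1}Z_S\|\la\ve\delta^{1/4}.
\end{equation}

For arbitrary $(\sigma,y)$, let $\Delta$ be the zero of $\Psi$ in $\cB$ if there is exactly one, and let $\Delta=0$ otherwise. Put
\[
u=A\Delta,\qquad\Phi_j=\ip{V_j,Q(t,u,y)}-w_0e_j\tp\Delta-\kappa\theta_j .
\]
These quantities are always at most $\lambda(Np)^C$. In hybrid $0$ they change sign under $(\sigma,\omega)\mapsto(-\sigma,-\omega)$. Hence in hybrid $0$ they have mean zero given $J$.

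\medskip\noindent\emph{Step 3: increments of the solution.}
Fix $J$. We consider two kinds of moves. A \emph{row move} $i\le N$ changes $y_i$. A \emph{sign move} $k\le s$, used only in hybrid $0$, flips $\sigma_k$ and keeps $\omega$ fixed. It changes $t$ to $t^k=t-2\vt_kg_k$. W.o.p.\ the current pair and all its neighbors are regular. For a move $n$, let $D_n$ be the increment of $\Delta$ and $U_n=AD_n$. We show that w.o.p.
\begin{equation}\label{Lam}
\Lambda:=\sup\Big\{\Big\|\sum_nx_nD_n\Big\|:x_n\in\R,\ \sum_nx_n^2\le1\Big\}\la\lambda .
\end{equation}
Each move gives an identity
\begin{equation}\label{lin}
D\Psi(\Delta)D_n=-f_n-A^*R_n,
\end{equation}
which we now describe.

For a row move, $f_i$ is the difference between the new and old maps $\Psi$ at $\Delta+D_i$. It is a bounded multiple of column $i$ of $A^*$. So the matrix $[f_i]$ has norm $O(N^{-1/2})=O(\lambda)$, and $\|D_i\|\la\sqrt s/N$ by \eqref{stab}. By \eqref{Q}, $|R_i|\lesssim|U_i|^2/r$.

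For a sign move, put $\hat Q(t,u)=Q(t,u,y(t,\omega))$ and $\xi(t)=\gamma'(t,y(t,\omega))$. Dots denote total derivatives in $t$. Now $f_k$ is the value of the new map at $\Delta$:
\[
f_k=A^*[\xi(t^k)-\xi(t)]+A^*[\hat Q(t^k,u)-\hat Q(t,u)]-2\lambda\sigma_ke_{J_k}.
\]
The first bracket equals $-2\vt_kg_k\dot\xi+\vt_k^2\nu^k$, where $\dot\xi$ and $\nu^k$ have independent, centered, bounded entries. The second equals $-2\vt_kg_k\partial_t\hat Q+O(|u|/s)$. Since $|\partial_t\hat Q|\lesssim\min(|u|,r)$, \eqref{S2} gives
\[
\|H[\partial_t\hat Q]\|\la\ip{|u|,1}+r\delta^2\la\ve .
\]
Bound the terms linear in $\vt_k$ in operator norm and the others in Frobenius norm, using \eqref{noise}. The matrix $[f_k]$ then has norm $O^*(\lambda+\ve/\sqrt s)=O^*(\lambda)$. By \eqref{stab} at the neighbor, $\|D_k\|\la\lambda$. Since $|\partial_tD_u\hat Q|\lesssim1$,
\[
|R_k|\lesssim|U_k|^2/r+|U_k|/\sqrt s .
\]

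The rows of $A$ have length $O(\sqrt s)$, so $\sum_n|U_n|^2\lesssim s\Lambda^2$ in every coordinate. If $\sum x_n^2\le1$, the Cauchy--Schwarz inequality in each coordinate yields
\[
\frac1r\Big\|\sum_n|x_n||U_n|^2\Big\|_N\lesssim\frac{\sqrt s\,\Lambda}{r}\max_n\|U_n\|_N\la\delta^{1/2}\Lambda .
\]
Also $s^{-1/2}\sum_{k\le s}|x_k|\,\|U_k\|_N\la\lambda$. Thus \eqref{lin} gives $\Lambda\la\lambda+\delta^{1/2}\Lambda$, which proves \eqref{Lam}.

The squared increments of each $u_i$ therefore sum to $O^*(s\lambda^2)=O^*(\ve^2)$. Let $\E_h$ denote expectation in hybrid $h$ given $(J,\sigma)$. Apply Lemma \ref{l:conc} first to $(\sigma,\omega)$, and then to $y$ alone. W.o.p.,
\begin{equation}\label{sup}
\|u\|_\infty\la\ve\ \text{ in hybrid }0,\qquad\|u-\E_hu\|_\infty\la\ve\ \text{ in hybrid }h .
\end{equation}
The second statement holds conditionally on any $(J,\sigma)$ satisfying Lemma \ref{l:supp} and \eqref{E1}, with constants independent of $h$.

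\medskip\noindent\emph{Step 4: increments of the remainder.}
We show that, apart from a negligible event, $\|u\|_\infty\la\ve$ implies
\begin{equation}\label{gain}
\sum_n|\Phi_j^n-\Phi_j|^2\la\lambda^2\delta^{1/2}.
\end{equation}
Since $\|U_n\|_\infty\lesssim\sqrt s\|D_n\|\la\ve$, the cutoff equals $1$ at the current point and at all neighbors. Put
\[
d_j=A^*(V_j\gamma''(t+u,y))-w_0e_j .
\]
By \eqref{E2} and \eqref{noise}, $\|d_j\|\la\delta^{1/2}$. By \eqref{Lam}, $\sum_n|d_j\tp D_n|^2\la\delta\lambda^2$.

For a row move, $\|U_i\|_N^2\la\ve^2/N$, and so
\[
\Phi_j^i-\Phi_j=d_j\tp D_i+O^*(\ve/N).
\]
The squares of the error terms sum to $O^*(\delta^2\lambda^2)$.

For a sign move, put $W(t)=\gamma''(t,y(t,\omega))$. Then $\dot W$ and $\ddot W$ have means $w'(t)$ and $w''(t)$. The function $\hat Q-Wu$ and its $t$-derivatives vanish to second order at $u=0$. Taylor's formula gives
\begin{multline*}
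\hat Q(t^k,u+U_k)-\hat Q(t,u)\\
=\gamma''(t+u,y)U_k-2\vt_kg_k(\partial_t\hat Q+\dot WU_k)+2\vt_k^2g_k^2\ddot Wu+R_k',
\end{multline*}
where
\[
|R_k'|\lesssim|U_k|^2+s^{-1/2}|u||U_k|+s^{-1}(|U_k|+|u|^2)+s^{-3/2}|u| .
\]
Hence $\ip{1,|R_k'|}\la\lambda^2+\lambda/s\lesssim\lambda\delta/\sqrt s$, and
\begin{multline}\label{inc}
\Phi_j^k-\Phi_j=d_j\tp D_k-2\vt_k\big[A^*(V_j\partial_t\hat Q)-\kappa e_j\big]_k-2\vt_k\big[H[V_j\dot W]D_k\big]_k\\
+2\vt_k^2\ip{V_jg_k^2\ddot W,u}+O^*(\lambda\delta/\sqrt s).
\end{multline}
We bound the three middle terms in turn.

First, $\partial_t\hat Q=\dot Wu+O(|u|^2)$, and $\|H[V_j\dot W]-M_j\|\la\ve$ by \eqref{noise}. So $A^*(V_j\partial_t\hat Q)=M_j\Delta+O^*(\ve^2)$. By \eqref{noise} and \eqref{E3},
\[
\|M_jH^{-1}Z_S\|\la\|M_j\|_{\rm F}/\sqrt N\la\ve\delta^{1/2}.
\]
With \eqref{first} and \eqref{E2}, this gives $\|A^*(V_j\partial_t\hat Q)-\kappa e_j\|\la\ve\delta^{1/4}$. Since $|\vt_k|\lesssim s^{-1/2}$, this term contributes $O^*(\lambda^2\delta^{1/2})$ to \eqref{gain}.

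Second, $|[H[V_j\dot W]D_k]_k|\la(\|M_je_{J_k}\|+\ve)\lambda$. By \eqref{E3}, this term contributes $O^*(\lambda^2\delta)$.

Third, by \eqref{noise}, replacing $\ddot W$ with $w''(t)$ changes $\ip{V_jg_k^2\ddot W,u}$ by $O^*(\ve^2)$. Then \eqref{first}, \eqref{E3} and \eqref{noise} give
\[
|\ip{V_jg_k^2\ddot W,u}|\la\ve^2+\ve\delta+N^{-1/2}+\ve\delta^{1/4}\lesssim\ve\delta^{1/4}.
\]
This term contributes $O^*(\ve^2\delta^{1/2}/s)=O^*(\lambda^2\delta^{1/2})$. This proves \eqref{gain}.

By \eqref{sup} and Lemma \ref{l:conc}, $\max_j|\Phi_j|\la\lambda\delta^{1/4}$ w.o.p.\ in hybrid $0$.

\medskip\noindent\emph{Step 5: return to the real responses.}
Outside a negligible set of $(J,\sigma)$, Lemma \ref{l:supp} and Step 1 hold, and
\[
\|\E_0u\|_\infty\la\ve,\qquad\max_j|\E_0\Phi_j|\la\lambda\delta^{1/4}.
\]
Fix such a pair, and let $\Xi=(u,\Phi_1,\ldots,\Phi_p)$. We prove by induction that
\begin{equation}\label{ind}
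\|\E_h\Xi-\E_0\Xi\|_\infty\le h\lambda\delta/N .
\end{equation}

Assume \eqref{ind} for some $h<N$. By \eqref{sup}, w.o.p.\ in hybrid $h$ the pair $(\sigma,y)$ is regular and $\|u\|_\infty\la\ve$, with constants independent of $h$. On this event, replace $y_{h+1}$ by any $z$ with $|z|<14F$. The pair stays regular, and by Step 3 each $u_i$ moves by $O^*(s/N)$. So $\|u\|_\infty<r/2$ for all such $z$. Near its solution, the equation $\Psi=0$ is therefore holomorphic in $(z,\Delta)$, with invertible derivative in $\Delta$. By uniqueness and the implicit function theorem, $z\mapsto\Xi$ is holomorphic on the whole disc.

Holomorphy of this map is an event determined by $(y_i)_{i\ne h+1}$, whose law is the same in hybrids $h$ and $h+1$. On that event, Lemma \ref{l:sur} shows that the two averages of $\Xi$ over $y_{h+1}$ are equal. The complement is negligible and $\|\Xi\|_\infty\le\lambda(Np)^C$. This proves \eqref{ind} for $h+1$.

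Hybrid $N$ is the actual model. By \eqref{ind} and \eqref{sup}, $\|u\|_\infty\la\ve$ w.o.p. Now \eqref{gain} for row moves, Lemma \ref{l:conc} and \eqref{ind} give $\max_j|\Phi_j|\la\lambda\delta^{1/4}$ w.o.p. The contraction preserves real vectors, so $\Delta$ is real. Set $\check\theta_j=\theta_j+e_j\tp\Delta$. Since the cutoff equals $1$, the equation $\Psi(\Delta)=0$ is \eqref{stat}, and $\Phi_j$ is coordinate $j$ of the vector in \eqref{exp}. The Hessian block is $H+O^*(\ve)$, which is positive definite by \eqref{E1}.
\end{proof}

\subsection{Proofs for Section 3}
We first show that, under Assumptions \ref{a:reg}--\ref{a:gen} with $\delta_0\le L^{-K}$ and $q_0$ bounded away from $0$,
\begin{equation}\label{max}
\frac{\max_{j\notin S}|Z_j|}{\sqrt{2q_0\ln p/N}}\to1,\qquad
\frac{\max_k\sigma_kZ_{J_k}}{\sqrt{2q_0\ln s/N}}\to1
\end{equation}
in probability. Note that $s\to\infty$ and $s/p\to0$.

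Condition on $\theta$. By \eqref{G1}, w.o.p.\ the covariances of $\sqrt NZ$ are
\[
\ip{V_jV_{j'},q(t)}=q_0\mathbf 1\{j=j'\}+O^*(\delta_0).
\]
We use the smooth maximum, as in \cite{CCK}. For an index set $I$, the function $L^{-1}\ln\sum_{j\in I}e^{Lx_j}$ is within $1$ of $\max_Ix_j$. The absolute values of its second and third derivatives sum to $O(L)$ and $O(L^2)$. Replacing the $N$ summands of $\sqrt NZ$ by Gaussian vectors, one at a time, changes its expectation by $O(L^2/\sqrt N)$. Interpolating the covariance to $q_0$ times the identity costs $O^*(\delta_0)$. So for any fixed signs,
\[
\E\max_{j\in I}(\pm\sqrt NZ_j)=(1+o(1))\sqrt{2q_0\ln|I|}\quad\text{as }|I|\to\infty .
\]
The variance of this maximum is $O(1)$ by the Efron--Stein inequality. This proves \eqref{max}.

\begin{proof}[Proof of Theorem \ref{t:sel}]
By \eqref{exp} and \eqref{max}, with probability tending to $1$, $|\partial_j\cL(\check\theta)|<\lambda$ for all $j\notin S$. By \eqref{onS}, \eqref{max} and $\kappa\to0$, we also have $\sgn\check\theta=\sgn\theta$.

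For $v$ near $\check\theta$, setting the coordinates outside $S$ to zero lowers \eqref{lasso} by at least a positive multiple of their $\ell_1$ norm. Among vectors supported in $S$, the objective is smooth near $\check\theta$, with zero gradient and positive definite Hessian there. So $\check\theta$ is a strict local minimizer. For a convex objective it is then the only global minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:opt}]
Here $q=w$. In part 1), $\lambda\sqrt s\lesssim\sqrt L\,\delta_0$, so Theorem \ref{t:sel} applies.

For part 2), let $j$ and $k$ attain the maxima in \eqref{max}. Form $\theta'$ from $\theta$ by setting coordinate $J_k$ to $0$ and coordinate $j$ to $-a\sgn Z_j$. The two vectors have the same prior probability. By Taylor's formula and \eqref{G1},
\[
\cL(\theta')-\cL(\theta)=-a(\sigma_kZ_{J_k}+|Z_j|)+a^2(w_0+o(1)).
\]
By \eqref{max}, the log likelihood ratio $N[\cL(\theta)-\cL(\theta')]$ equals
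\[
(\rho(1-\rho)+o_P(1))\big(\sqrt{2\ln p}+\sqrt{2\ln s}\big)^2 .
\]
Hence the posterior probability $\pi(\theta\mid Y)$ of the true parameter tends to $0$ in probability. The signs determine $\theta$. For any estimator $\tilde\theta$ and any $x>0$,
\[
\P\{\tilde\theta=\theta\}\le x+\P\{\pi(\theta\mid Y)>x\},
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:neg}]
The loss is strictly convex and $A^*A=I$. So a minimizer with the correct signs must be the unique solution of \eqref{stat} supported in $S$. Let $\Delta\in\R^s$ be its difference from $\theta$ on $S$, and $u=A\Delta$. For real $u$, the first bound in \eqref{Q} holds without the cutoff. The contraction argument of Step 2 uses no symmetry, so it gives $\|\Delta\|\la\ve$ whenever $\|H^{-1}\|\lesssim L$, apart from a negligible event.

1) By uniqueness of Laplace transforms, $\E[Gw(\tau G)]\ne0$ for some $\tau\in(0,1]$. With probability tending to $1$ the constant column is outside $S$, so $A^*1=0$. The proof of \eqref{E1} used symmetry only to remove the term $\E\varphi(\mathbf G)A^*1$. Hence \eqref{E1} and \eqref{first} still hold. Here $A\bar\Delta=-\ve t/(\tau w_1)$. By \eqref{noise} and \eqref{G1}, the score of the constant column is
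\[
\ip{w(t),u}+O^*(N^{-1/2}+\ve^2)=-\ve\,\E[Gw(\tau G)]/w_1+o(\ve).
\]
Its modulus exceeds $\lambda=\ve/\sqrt s$, contrary to optimality.

2) Write $X\theta=x+t'$ with $x=\sum_{k\le3}\sigma_kg_k$, and let $\tau'=\|t'\|_N\sim N^{-1/40}$. W.o.p.\ $\|t'\|_\infty\la\tau'$. So $\|H^{-1}\|\lesssim1$ and $\|u\|_N\la\ve\la N^{-1/8}$.

The columns of $X$ form a group under multiplication. Let $\Gamma$ be the subgroup generated by $g_1,g_2,g_3$. By first moment bounds, with probability tending to $1$ we have $|\Gamma|=8$, no other $g_k$ lies in $\Gamma$, and at most $sN^{-1/8}$ of the $g_k$ share a coset of $\Gamma$ with another $g_l$. Every bounded function $z$ of $(g_1,g_2,g_3)$ is a bounded combination of the elements of $\Gamma$. Therefore
\begin{equation}\label{coset}
\ip{z,t'u}=\ip{z,1}\ip{t',u}+O^*(\tau'\ve N^{-1/16}).
\end{equation}
The vector $\psi=\tanh(X\theta+u)-Y$ satisfies
\[
\psi=\gamma'(X\theta,Y)+w(x)u+w'(x)t'u+O(t'^2|u|+u^2).
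\]
By \eqref{stat}, $\ip{t',\psi}=-(1+o(1))\ve\tau'$. By the expansion, Hoeffding's inequality and \eqref{coset}, it also equals $\ip{w(x),1}\ip{t',u}+o(\ve\tau')$. Thus $|\ip{t',u}|\asymp\ve\tau'$.

Now take $z=g_1g_2g_3/w(x)$. We have $\ip{zw(x),u}=0$ and $w'/w=-2\tanh$, so
\[
\ip{z,\psi}=\pm\tfrac12(\tanh3-3\tanh1)\ip{t',u}+o(\ve\tau').
\]
Optimality would give $|\ip{z,\psi}|\lesssim\lambda$, because $z$ is a bounded combination of eight columns. This contradicts $\ve\tau'/\lambda\to\infty$.
\end{proof}

\subsection{Proof of Lemmas}\label{s:lem}
We use two facts about sampling without replacement. Chernoff bounds remain valid \cite{Hoef}. Also, if $f(J)$ is $B$-Lipschitz in the Hamming distance, then w.o.p.
\begin{equation}\label{az}
|f(J)-\E f(J)|\lesssim LB\sqrt s .
\end{equation}
Indeed, exchanging two indices shows that the increments of the Doob martingale are at most $2B$, and Azuma's inequality applies.

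\begin{proof}[Proof of Lemma \ref{l:conc}]
We may assume that $f$ is real with median $0$, and that $B=1$. Let $g$ be $f$ truncated to $[-M,M]$, where $M=cL$ with $c$ small. By the Efron--Stein inequality, $f$ and $g$ have variance at most $1$. Hence $|\E f|\le1$ and $|\E g|\le1$.

The modified logarithmic Sobolev inequality \cite[Chapter 6]{BLM} states that for $x>0$,
\[
\mathrm{Ent}(e^{xg})\le x^2\,\E\Big[e^{xg}\sum_n(g-g^n)^2\Big].
\]
For $x\le M/4$, the exceptional event contributes to the expectation at most $8NM^2e^{M^2/4}$ times its probability. For small $c$ this is at most $1/2\le\E e^{xg}$. So $\mathrm{Ent}(e^{xg})\le2x^2\E e^{xg}$, and Herbst's argument gives $\ln\E e^{x(g-\E g)}\le2x^2$. Taking $x=M/4$,
\[
\P\{f\ge M\}\le e^{-M^2/8+M/4}.
\]
The same bound holds for $-f$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:supp}]
Let $M=X\tp X/N-I$. Let $R$ be diagonal with independent Bernoulli$(s/p)$ entries. Tropp \cite[Theorem 1.1]{T08} shows that for a symmetric matrix with zero diagonal and $m\ge\max(2,2\ln p)$,
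\[
(\E\|RMR\|^m)^{1/m}\lesssim m\max_{j,j'}|M_{jj'}|+\sqrt{ms/p}\,\max_j\|M_{\cdot j}\|+(s/p)\|M\|;
\]
see also \cite{CD}. For $m=L^2$ the right side is $O^*(\delta)$. Apply Markov's inequality, and then condition on $\mathrm{tr}\,R=s$, an event of probability at least $1/(p+1)$. This gives the first bound in \eqref{S1}.

The sum $\sum_{k:J_k\ne j}\ip{g_k,V_j}^2$ has terms at most $\delta^2$ and mean at most $\delta^2$. So the second bound in \eqref{S1} is a Chernoff bound. Inequality \eqref{S3} follows from \eqref{az} with $B=O(1/s)$ and the bound on the row norms.

For \eqref{S2}, fix $k\le N$ and $h\in\{1,2,4,\ldots\}$ with $h\le F\sqrt k$. Let $x\in\R^N$ be a unit vector with at most $k$ nonzero entries. We use Maurey's sampling argument. Since $\|x\|_1\le\sqrt k$, $x$ is the mean of a random vector that is either $0$ or $\pm\sqrt k$ times a coordinate vector. By Hoeffding's inequality, some average $x'$ of $m\asymp kL/h^2$ such vectors satisfies $\max_j|V_j\tp(x-x')|\le h/4$. There are at most $(2N+1)^m$ possible $x'$.

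The set $\{j:|V_j\tp x'|>3h/4\}$ contains $\{j:|V_j\tp x|>h\}$, and it has at most $4\|X\|^2/h^2$ elements. A Chernoff bound and a union bound over $x'$, $h$ and $k$ show that w.o.p., for all $x$,
\[
\#\{j\in S:|V_j\tp x|>h\}\lesssim\frac{s\|X\|^2}{ph^2}+mL+L^2\lesssim\frac{N\delta^2+kL^2}{h^2}.
\]
Summing over $h$ gives $\|A\tp x\|^2\la N\delta^2+k$. This is \eqref{S2} for indicator vectors. The general case follows by integrating over level sets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gen}]
Let $\E_\sigma$ denote expectation given $J$. Put $\mu=\E_\sigma\varphi(T)$ and $\mu'=\E_\sigma\nabla\varphi(T)$. Replacing the signs by Gaussian variables one at a time costs $O^*(s^{-1/2})$ in each entry. By \eqref{S3} and Gaussian interpolation, w.o.p.
\begin{equation}\label{mean}
\mu_i=\E\varphi(\mathbf G)+O^*(\delta),\qquad\mu_i'=\E\nabla\varphi(\mathbf G)+O^*(\delta)\qquad\text{for all }i.
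\end{equation}

Suppose $\|A\|\le4\sqrt N$. Flipping $\sigma_l$ changes $\varphi(T)$ by $-2\sigma_lg_l\alpha_l\tp\nabla\varphi(T)+O^*(1/s)$. So for any $x\in\R^N$,
\begin{equation}\label{flip}
\sum_l\ip{x,\varphi(T)-\varphi(T^l)}^2\la\|x\|_N^2/s,
\end{equation}
and likewise for $\nabla\varphi$. Lemma \ref{l:conc} and \eqref{mean} now give \eqref{G1}.

For \eqref{G2}, define $\zeta\in\R^s$ by
\[
\zeta_k=\ip{g_kz,\varphi(T)-\mu}-\sigma_k\ip{g_k^2z,\alpha_k\tp\mu'}.
\]
By \eqref{mean} it is enough to show that $\|\zeta\|^2\la\delta$ w.o.p. We do this in three parts.

\emph{Dependence on the signs.} We have $\|\zeta\|\la1$. By \eqref{flip}, the matrix whose columns are the increments of $\zeta$ under the $s$ flips has norm $O^*(s^{-1/2})$. Hence the squared increments of $\|\zeta\|^2$ sum to $O^*(1/s)$. By Lemma \ref{l:conc}, w.o.p.
\[
\|\zeta\|^2=f(J)+O^*(\delta),\qquad f(J):=\E_\sigma\|\zeta\|^2 .
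\]

\emph{Dependence on the support.} The function $f$ is defined for all tuples, including those with repeated indices. Let a superscript $[l]$ indicate that term $l$ is omitted from $T$. Terms linear in $\sigma_l$ have mean zero, so $\mu-\mu^{[l]}$ and $\mu'-\mu'^{[l]}$ have entries $O^*(1/s)$. If $\|A\|\le4\sqrt N$, Taylor's formula gives
\[
(\zeta_k)_{k\ne l}=\zeta^{[l]}+\sigma_l\zeta'+\zeta'',\qquad\|\zeta'\|\la s^{-1/2},\quad\|\zeta''\|\la1/s .
\]
Here $\zeta^{[l]}$ depends on neither $J_l$ nor $\sigma_l$, and $\zeta'$ does not depend on $\sigma_l$. Their cross term therefore has mean zero. Also $\E_\sigma\zeta_l^2\la1/s$ by \eqref{flip} and the Efron--Stein inequality. Hence
\[
f(J)=\E_\sigma\|\zeta^{[l]}\|^2+O^*(1/s).
\]
Let $\mathcal G=\{J:\|A\|\le2\sqrt N\}$. A tuple obtained by mixing the entries of two members of $\mathcal G$ has $\|A\|\le4\sqrt N$. So $f$ is $O^*(1/s)$-Lipschitz on $\mathcal G$ in the Hamming distance. Extend $f|_{\mathcal G}$ to all tuples with the same Lipschitz constant. By \eqref{az}, the extension is w.o.p.\ within $O^*(\delta)$ of its median.

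\emph{The mean.} Expanding in term $k$,
\[
\zeta_k=\ip{g_kz,\varphi(T^{[k]})-\mu^{[k]}}+\sigma_k\ip{g_k^2z,\alpha_k\tp(\nabla\varphi(T^{[k]})-\mu'^{[k]})}+O^*(1/s).
\]
On $\mathcal G$, the second term has $\E_\sigma$-mean square $O^*(s^{-2})$ by \eqref{flip}. In the first term, only $g_k$ depends on $J_k$. Given the other indices, $J_k$ is uniform on at least $p/2$ values. So the first term has mean square $O^*(\|X\|^2/(Np))=O^*(\delta^2/s)$. Thus $\E[f\mathbf 1_{\mathcal G}]\la\delta^2$. Since $\mathcal G$ holds w.o.p., the median above is $O^*(\delta^2)$. This proves \eqref{G2}.

For a product with a linear form, multiply it by $\chi(\|x\|/L^2)$. By Hoeffding's inequality, w.o.p.\ this changes no value at the points $T_i$. The Gaussian expectations change by less than $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sur}]
For $|z|\ge7F$ put
\[
\Theta_t(z)=\sum_{k\ge1}\frac{m_k(t)}{kz^k}.
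\]
Then $|\Theta_t|\le\ln(7/6)$ and $|\Theta_t'|\le1/(42F)$. So $z\mapsto\omega e^{\Theta_t(z)}$ maps the disc $|z-\omega|\le3F$ into itself, with derivative at most $10/36$ in modulus. Let $y(t,\omega)$ be its fixed point. Implicit differentiation and Assumption \ref{a:reg} bound the $t$-derivatives of $y$. Assumption \ref{a:sym} gives $\Theta_{-t}(-z)=\Theta_t(z)$, and hence $y(-t,-\omega)=-y(t,\omega)$.

As $\omega$ goes around its circle, $z=y(t,\omega)$ traces a closed curve in $7F\le|z|\le13F$ that winds once around $[-F,F]$. Along this curve $\omega=ze^{-\Theta_t(z)}$, so
\[
\frac{d\omega}{\omega}=\Big(\frac1z+\sum_{k\ge1}\frac{m_k(t)}{z^{k+1}}\Big)dz=\Big(\int\frac{P_t(dx)}{z-x}\Big)dz .
\]
Cauchy's formula now gives
\[
\E f(y(t,\omega))=\frac1{2\pi\mathrm i}\oint f(z)\int\frac{P_t(dx)}{z-x}\,dz=\int f\,dP_t .\qedhere
\]
\end{proof}

\end{document}
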